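# When does k-means overfit? A sharp transition on high-dimensional spheres

Claude

*Autonomous unpublished manuscript*

## Contents

- Introduction
- 1 Background
- 2 Random codebooks are optimal to second order
- 3 Structure of the k-means solution
- 4 Choice of k for k-means
- Conclusion
- A Proofs
- Notation
- References

## Introduction

k-means represents a distribution by $k$ points fitted to $n$ samples. Its training error decreases with $k$ and vanishes at $k=n$. Its test error can be smallest at an intermediate $k$, even when the data lie on a manifold without any noise. Canas, Poggio and Rosasco [2] observed this trade-off and asked whether and when it really exists. El Ghazzal [1] found increasing, non-monotone and decreasing test curves on spheres. He reported the last regime for $n\ge 10d$, where $d$ is the dimension, and left its cause open.

The available theory bounds the excess error over the best set of $k$ points [3, 4, 5], and the minimax rates are now known [6]. Balancing such a bound against the approximation error suggests $k\asymp n^{d/(2d+4)}$ [1, 2]. Worst-case bounds, however, do not rank two values of $k$ on a given distribution. That comparison is delicate, because halving $k$ changes the approximation error only by a relative amount of order $1/d$.

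In this paper we make the comparison for the exact minimizer of the training error. Let $k^*$ minimize its expected test error. We obtain three results.

1. **A sharp transition on spheres.** Take uniform data on the $d$-sphere, with $d\to\infty$ and $d\,n^{-2/d}\to t<\infty$, and set
$$t_*=\frac{128\ln 2}{7}\approx 12.67 .$$
If $t<t_*$, then $k^*/n\to1$. If $t>t_*$, then $\limsup k^*/n\le 1/2$, and the limit equals $1/2$ for $t$ slightly above $t_*$. We compute the limiting test curve for $k/n$ above $1/2$. For large $d$, we also show that $1<k^*<n$ whenever $Cd^2\le n\le (d/(t_*+\varepsilon))^{d/2}$. The trade-off therefore lasts until $n$ is superexponential in $d$.

2. **Large samples on manifolds.** On every compact smooth manifold without boundary, with a continuous positive density, $k^*/n\to1$ as $n\to\infty$. This requires the dimension to exceed a constant that depends only on the ratio between the extreme values of the density.

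3. **Optimal quantization.** Both results rest on the fact that no codebook beats a random one to order $1/d$. Zador's bounds [7] place the normalized quantization constant between $1-2/d$ and $1-2\gamma/d$, up to $O(d^{-2})$, where $\gamma$ is Euler's constant. We prove that it equals $1-2\gamma/d+o(1/d)$.

On spheres, the cause of the trade-off is curvature. The midpoint of two neighboring samples lies slightly inside the sphere, and from there it covers $e^{7t/128}$ times as much test mass as a sample does. Merging the two samples pays exactly when this factor exceeds 2.

The third result agrees with a bound conjectured by Conway and Sloane [9]. The closest earlier work we know is that of Erdős, Few and Rogers [10], who showed that partial coverings by equal balls must overlap substantially in high dimension. We borrow three techniques:

- Centering in Gaussian correlation inequalities [12, 13].
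- The fingerprint argument of Kleitman and Winston [16].
- The analysis of matchings on Poisson trees [17, 18, 19]. Such trees are known to arise as limits of high-dimensional geometric graphs [20].

Section 1 fixes the setting. Section 2 bounds the error of arbitrary codebooks from below, and section 3 describes the codebook that k-means selects. Section 4 draws the consequences for the choice of $k$. The longer proofs are in appendix A.

## 1 Background

### 1.1 k-means

Let $X_n=(x_1,\dots,x_n)$ be drawn independently from a distribution $p$ that has a density on a compact $d$-manifold in a Euclidean space.

**Definition 1 (Test error)**
For a finite set $S$, let $\mathcal E(S)=\int \operatorname{dist}(x,S)^2\,dp(x)$. Let $\hat S_k$ minimize $\sum_i\operatorname{dist}(x_i,S)^2$ over sets of $k$ points. We write
$$R(k)=\mathbb E\,\mathcal E(\hat S_k),\qquad \Delta(k)=\frac d2\left(\frac{R(k)}{R(n)}-1\right),$$
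and $k^*$ denotes any minimizer of $R$ on $\{1,\dots,n\}$.

The set $\hat S_k$ consists of the centroids of a partition of $X_n$ into $k$ nonempty clusters with least total *scatter* [1, section 3.2.1]. The scatter of a cluster $\mathcal C$ with $m$ points and centroid $c$ is
$$\sum_{x\in \mathcal C}|x-c|^2=\frac1m\sum_{\{x,x'\}\subset \mathcal C}|x-x'|^2. \tag{1}$$

**Definition 2 (Tight set)**
A set of $m\ge2$ points is *$\ell$-tight* if each of its points is within $\ell\sqrt{(m-1)/(2m)}$ of its centroid.

A pair is $\ell$-tight exactly when its length is at most $\ell$. An $\ell$-tight set has scatter at most $(m-1)\ell^2/2$.

**Lemma 1**
*If two singletons of an optimal partition are within distance $\ell$, then every cluster of size at least 2 is $\ell$-tight.*

**Proof**
Merging the singletons costs at most $\ell^2/2$. Splitting $x$ off a cluster of size $m$ saves $\frac m{m-1}|x-c|^2$. Doing both preserves $k$. ∎

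### 1.2 Optimal quantization

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$.

**Proposition 1** [7, 8]
*There is a constant $Q_d$ with the following property. On a compact Riemannian $d$-manifold with a continuous positive probability density $\rho$, the least mean squared geodesic distance to $k$ points is asymptotic, as $k\to\infty$, to*
$$Q_d\left(\int\rho^{d/(d+2)}\right)^{(d+2)/d}k^{-2/d}.$$
*Moreover, $\frac d{d+2}\le Q_d\,\omega_d^{2/d}\le\Gamma(1+2/d)$.*

### 1.3 Spheres and caps

Until section 4.2, $p$ is the uniform measure $\sigma$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Limits are taken as $d\to\infty$, with $n=n(d)$. The constants $c,C>0$ may depend on fixed parameters, but not on $d$ or $n$.

A cap of *size* $y$ is a set $\{x\in\mathbb S^d:|x-e|^2\le y\}$ with $e\in\mathbb S^d$. Its measure $v(y)$ satisfies $v'(y)=c_d\,(y(1-y/4))^{d/2-1}$, where $c_d\asymp\sqrt d$. Hence
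$$(yv')'=\left[1+\left(\tfrac d2-1\right)\left(1-\tfrac y{4-y}\right)\right]v',$$
and integration gives
$$\frac{yv'(y)}{v(y)}\le\frac d2\quad(y<4),\qquad \frac{yv'(y)}{v(y)}\ge\frac d2\left(1-\frac y3\right)\quad(y\le1). \tag{2}$$
Since $v'$ increases on $[0,2]$, we also have $v(y)^{2/d}\sim y(1-y/4)$ uniformly on $(0,2]$.

We call the sequence $n(d)$ *dense* if $n^{1/d}\to\infty$. For a dense sequence, define $r$ by $nv(r^2)=1$. Then $r^2\sim n^{-2/d}\to0$. By (2), for fixed $u\in\mathbb R$ and $A>0$,
$$nv\big(r^2(1+2u/d)\big)\to e^u,\qquad nv(Ar^2)=(A+o(1))^{d/2}. \tag{3}$$

Suppose that $|c|=1-a$ with $0\le a<1$. Then $|x-c|^2=a^2+(1-a)\big|x-c/|c|\big|^2$ on the sphere. For $D\le1/2$, the set $\{x\in\mathbb S^d:|x-c|^2\le D\}$ is therefore empty or a cap of size
$$D+\frac{a(D-a)}{1-a}\le D+\frac{D^2}2. \tag{4}$$

Finally, take two caps of size at most $1.01r^2$ whose centers are at least $r/2$ apart. Their intersection lies within squared distance $0.95r^2$ of the midpoint of the centers. By (3) and (4),
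$$\sigma(\text{intersection})\le e^{-cd}/n. \tag{5}$$

**Definition 3 (Level)**
The *level* of a squared distance $y$ is $\frac d2(y/r^2-1)$. We write $\xi_S(x)$ for the level of $\operatorname{dist}(x,S)^2$. We write $\xi_k$ for $\xi_{\hat S_k}(x)$, where $x$ is uniform and independent of the sample.

For a dense sequence, (3) gives $\mathbb P(\xi_n>u)\to\exp(-e^u)$. For $u\ge0$, (2) gives $\mathbb P(\xi_n\le-u)\le e^{-2u/3}$. It also gives $\mathbb P(\xi_n>u)\le e^{-2u/3}$ up to the level of $y=1$, and hence $\mathbb P(\xi_n>u)\le e^{-u/8}$ for all $u\ge0$.

A variable with survival function $\exp(-we^u)$ has mean $-\gamma-\ln w$. Therefore
$$\mathbb E\,\xi_n\to-\gamma,\qquad \Delta(k)=(1+o(1))\,(\mathbb E\,\xi_k-\mathbb E\,\xi_n). \tag{6}$$

## 2 Random codebooks are optimal to second order

### 2.1 Partial coverings

Small independent caps of total measure $\Lambda$ leave about $e^{-\Lambda}$ of the sphere uncovered. We show that no arrangement does better in high dimension.

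We start from a one-sided form of Šidák's inequality [11]. Its proof uses the centering idea of [12, 13], and we claim no novelty for it. Let $\mu$ be the standard Gaussian measure.

**Lemma 2**
*There are absolute constants $p_0,C>0$ such that, for finitely many half-spaces $H_j$ with $p_j=\mu(H_j)\le p_0$,*
$$\mu\Big(\bigcap_j H_j^c\Big)\ge\prod_j\big(1-p_j-Cp_j^{3/2}\big).$$

Under a small Gaussian displacement of a uniform point, caps behave like half-spaces of small measure. This leads to the following bound.

**Proposition 2 (Partial coverings)**
*There is a sequence $\varepsilon_d\to0$ with the following property. Let $0<y\le1$. Any finite family of caps of $\mathbb S^d$, with sizes in $[y/2,y]$ and measures summing to $\Lambda$, leaves uncovered a set of measure at least $e^{-\Lambda}-\varepsilon_d$.*

Both statements are proved in appendix A.1.

### 2.2 How much does a mean cover?

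Assume that $dn^{-2/d}\to t\in[0,\infty)$. The sequence is then dense, and $dr^2\to t$.

**Definition 4 (Depth and weight)**
The *depth* of a point $c$ of the unit ball is $b(c)=(1-|c|^2)/r^2$. Its *weight* is
$$w(c)=\exp\left(\tfrac t8\big[1-(1-b(c))_+^2\big]\right).$$
The weight of a set is $W(S)=\frac1n\sum_{c\in S}w(c)$.

The depth of the centroid of $m$ samples equals their scatter divided by $mr^2$. A singleton has depth 0 and weight 1. The midpoint of a pair of length $r$ has depth $1/4$ and weight $e^{7t/128}$.

Fix $u$ and take $D=r^2(1+2u/d)$ in (4). If $a\ge D$, the size of the cap is at most $D$. Otherwise $a=(b/2+o(1))r^2$, and the size is
$$D+\tfrac14r^4\big(2b-b^2+o(1)\big). \tag{7}$$
By (3), uniformly in $c$,
$$\sigma\{\xi_{\{c\}}\le u\}\le(1+o(1))\,e^uw(c)/n, \tag{8}$$
with asymptotic equality when $b(c)\le1$.

**Proposition 3 (Lower bound for every codebook)**
*Assume that $dn^{-2/d}\to t<\infty$, and fix $w>0$. Uniformly over sets $S$ of at most $n$ points of the unit ball with $W(S)\le w$,*
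$$\int\xi_S\,d\sigma\ge-\gamma-\ln w-o(1).$$

**Proof**
Fix $u$, and enlarge each cap in (8) until its measure equals the right-hand side. All the sizes are then $r^2(1+O(1/d))$. Proposition 2 gives
$$\sigma\{\xi_S>u\}\ge\exp(-we^u)-o(1).$$
By (2), (4) and the union bound,
$$\sigma\{\xi_S\le-u\}\le Ce^{-2u/3}\qquad(u\ge0). \tag{9}$$
We integrate in $u$, using Fatou's lemma for the right tail and (9) for the left tail. ∎

**Theorem 1 (The quantization constant)**
*As $d\to\infty$,*
$$Q_d\,\omega_d^{2/d}=1-\frac{2\gamma}d+o\!\left(\frac1d\right).$$

**Proof**
The upper bound is $\Gamma(1+2/d)$.

For fixed $d$, the least geodesic error of $n$ points of $\mathbb S^d$, divided by $r^2$, tends to $Q_d\omega_d^{2/d}$ by proposition 1. Choose $n(d)$ so large that the difference is at most $d^{-2}$ and that $t=0$. Geodesic distances dominate Euclidean ones, so proposition 3 with $w=1$ gives the lower bound. ∎

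## 3 Structure of the k-means solution

In this section $n(d)$ is any dense sequence. For a fixed $V\ge1$, let $G$ be the graph that joins $x_i$ and $x_j$ when $nv(|x_i-x_j|^2)\le V$.

Its mean degree tends to $V$. By (3), its edges have length at most $(1+o(1))r$. In expectation, all but $o(n)$ of them have length $(1+o(1))r$.

### 3.1 Small clusters

k-means chooses its clusters after seeing the data, so we need a statement about all subsets of the sample.

**Lemma 3**
*For every $\delta>0$ there is $V$ such that, with probability at least $1-e^{-cn}$, every set of at least $\delta n$ samples contains an edge of $G$.*

**Proof**
Let $A\subset\mathbb S^d$ have measure $a$. For every $y\le2$ there are $d+1$ points of the sphere at mutual squared distance $y$. Rotate them at random, and compare the second moment of the number that fall in $A$ with its squared mean. This shows that a random pair at squared distance $y$ lies in $A\times A$ with probability at least $a^2-a/d$.

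Let $\eta=\delta/5$, and let $K(x)$ be the cap of measure $V/n$ centered at $x$. Given a set $I$ of samples that contains no edge, we build $F\subset I$ greedily. We add $x\in I$ to $F$ whenever at least a fraction $\eta$ of $K(x)$ lies outside $U=\bigcup_{z\in F}K(z)$.

At the end, $|F|\le n/(\eta V)$, and $I\setminus F$ is contained in
$$A_F=\{x\notin U:\ \sigma(K(x)\setminus U)<\eta V/n\}.$$
By the first paragraph, the measure $a$ of $A_F$ satisfies $a^2-a/d\le\eta a$. Hence $a\le2\eta$ for large $d$.

For a fixed index set $F$, Hoeffding's inequality shows that at most $3\eta n$ of the other samples lie in $A_F$, except with probability $e^{-2\eta^2n}$. For $V$ large, there are at most $e^{\eta^2n}$ possible index sets, each of size at most $\eta n$. The union bound gives $|I|\le4\eta n<\delta n$. ∎

An exchange argument, given in appendix A.2, then bounds the depths of small clusters.

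**Proposition 4**
*Fix $\varepsilon>0$ and $m\in\{2,3,4\}$. With probability tending to 1, for all $k$, at most $\varepsilon n$ clusters of size $m$ have a centroid of depth greater than $(1-1/m)^2+\varepsilon$.*

### 3.2 k-means as a matching

Assume now that $k/n\to\alpha\in(1/2,1]$. The optimal partition has at least $2k-n$ singletons.

Take $V$ large enough for lemma 3 with $\delta=\alpha-1/2$, and call the event of that lemma *good*. On the good event, lemma 1 shows that every cluster of size 2 is an edge of $G$, and that every larger cluster is $(1+o(1))r$-tight.

**Lemma 4**
*Let $Z$ be the set of samples in clusters of size at least 3. Then $\mathbb E|Z|\le ne^{-cd}$.*

**Proof**
Work on the good event. By (1), the triples in a cluster of size $m\ge3$ have average scatter at most $(1+o(1))r^2$. By Markov's inequality, at least $\frac1{12}\binom m3\ge m/36$ of them have scatter at most $1.1r^2$. It thus suffices to count such triples in the sample.

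Let $Ar^2$ be the squared distance between the first two points of a triple. Let $A'r^2$ be the squared distance from their midpoint to the third point. The scatter is $(A/2+2A'/3)r^2$, and $A/2+2A'/3\le1.1$ forces $AA'\le0.9075$.

Cover this region by finitely many rectangles $[0,A]\times[0,A']$ with $AA'\le0.95$. By (3) and (4), the expected number of such triples is at most $Cn(0.96)^{d/2}$. ∎

Apart from $Z$, the solution is a minimum-cost matching. Its choices depend on the whole sample, yet a test point sees its means as if they were independent.

**Proposition 5 (Coverage by the means)**
*Let $k/n\to\alpha\in(1/2,1]$, and fix $a_1,a_2>0$. Center a cap of measure $a_1/n$ at each singleton. Center a cap of measure $a_2/n$ at the normalized midpoint of each cluster of size 2. Then the expected uncovered measure tends to*
$$\exp\big(-(2\alpha-1)a_1-(1-\alpha)a_2\big).$$

To pass from distributions to expectations, we also need to control the right tail.

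**Lemma 5**
*If $k/n\to\alpha\in(1/2,1]$, the variables $(\xi_k)_+$ are uniformly integrable.*

These two results are also proved in appendix A.2.

## 4 Choice of k for k-means

### 4.1 Spheres

**Theorem 2 (Sharp transition)**
*Let the data be uniform on $\mathbb S^d$, with $d\to\infty$ and $dn^{-2/d}\to t\in[0,\infty)$. Let $t_*=128\ln2/7$.*

*i. If $k/n\to\alpha\in(1/2,1]$, then*
$$\Delta(k)\to-\ln\left(2\alpha-1+(1-\alpha)\,e^{7t/128}\right).$$

*ii. If $t<t_*$, then $\liminf\Delta(k)>0$ whenever $\limsup k/n<1$. In particular, $k^*/n\to1$.*

*iii. If $t>t_*$, then $\limsup k^*/n\le1/2$ and $\limsup\Delta(k^*)\le-\frac7{128}(t-t_*)$.*

*iv. If $t_*<t\le12.75$, then $k^*/n\to1/2$.*

**Proof**
i. Fix $u$. By (8), a singleton covers measure $(e^u+o(1))/n$ at level $u$. All but $o(n)$ of the midpoints cover measure $(e^{u+7t/128}+o(1))/n$ each. The remaining means number $o(n)$ in expectation, by lemma 4, and each covers $O(1/n)$.

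Proposition 5 therefore gives
$$\mathbb P(\xi_k>u)\to\exp\left(-e^u\big[2\alpha-1+(1-\alpha)e^{7t/128}\big]\right).$$
The expectations converge by lemma 5 and (9), and (6) concludes.

ii. Let $f_m$ be the fraction of samples that lie in clusters of size $m$. The depths $0,\frac14,\frac49,\frac9{16},1$ correspond to the weights
$$w_1=1,\quad w_2=e^{7t/128},\quad w_3=e^{7t/81},\quad w_4=e^{207t/2048},\quad w_m=e^{t/8}\ \ (m\ge5).$$
By proposition 4, for each $\varepsilon>0$ and with probability tending to 1,
$$W(\hat S_k)\le\sum_m f_m\frac{w_m}m+\varepsilon. \tag{10}$$
At $t=t_*$ we have
$$w_2=2,\qquad w_3=2^{128/81}<3,\qquad w_4=2^{207/112}<4,\qquad w_5=2^{16/7}<5.$$
Hence, for $t<t_*$, there is $c>0$ such that $w_m/m\le1-c$ for all $m\ge2$.

Since $1-f_1\ge1-k/n$, (10) keeps $W(\hat S_k)$ below a constant smaller than 1. We apply proposition 3 and (6). The event on which (10) fails is harmless by (9).

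iii. For $t>t_*$, the limit in i. is strictly increasing in $\alpha$. Its infimum over $(1/2,1]$ is $-\ln(w_2/2)=-\frac7{128}(t-t_*)$, and it is not attained. No subsequence of $k^*/n$ can therefore converge to a point of $(1/2,1]$.

iv. In this range, $w_2/2>1$, $w_4<4$ and $w_5<5$. Also $w_3/3<w_2/2$, because
$$7t\left(\tfrac1{81}-\tfrac1{128}\right)<0.405<\ln\tfrac32 .$$
Moreover $|k/n-1/2|\le(1-f_2)/2$. If $k/n$ stays away from $1/2$, then (10) keeps $W(\hat S_k)$ below a constant smaller than $w_2/2$. By proposition 3 and iii., such a $k$ is not optimal. ∎

**Corollary 1 (Range of the trade-off)**
*There is an absolute constant $C$ with the following property. Let $\varepsilon>0$ and $d\ge d_0(\varepsilon)$, and let the data be uniform on $\mathbb S^d$. If $2\le n\le(d/(t_*+\varepsilon))^{d/2}$, then $k^*<n$. If also $n\ge Cd^2$, then $1<k^*<n$.*

**Proof**
For the first claim, it suffices to treat sequences along which $n^{-2/d}\to s\in[0,1]$ and $dn^{-2/d}\to t\in(t_*,\infty]$. Theorem 2 covers $t<\infty$. Three cases remain.

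*Case $t=\infty$, $s=0$.* Take $k=\lfloor3n/4\rfloor$. Formula (7) still holds. At each fixed level $u$, it shows that all but $o(n)$ midpoints cover measure at least $3e^u/n$. Proposition 5 and lemma 5 give $\limsup\Delta(k)\le-\ln(5/4)$.

*Case $0<s<1$.* Put $q=\sqrt{1-s}$ and $k=\lfloor n/d^3\rfloor$. Since $v(y)^{2/d}\sim y(1-y/4)$, the largest inner product of a test point with either $n$ or $k$ uniform points tends to $q$. Thus $R(n)\to2-2q$, whereas $k$ uniform points scaled by $q$ have expected error $1-q^2+o(1)$.

Hoeffding's inequality on a $1/n$-net of codebooks bounds the expected excess error of k-means by $C\sqrt{kd\ln n/n}=o(1)$. As $1-q^2<2-2q$, we get $R(k)<R(n)$.

*Case $s=1$.* Here $R(n)\to2$, whereas $R(1)=1+1/n\le3/2$.

For the second claim, let $e$ be a unit vector. The two points $\pm(\mathbb E|\langle x,e\rangle|)\,e$ have error at most $1-c/d$. The expected excess error of k-means in a unit ball is $O(k/\sqrt n)$ in every dimension [4]. Hence $R(2)<1<R(1)$ when $n\ge Cd^2$. ∎

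**Remark 1**
With $n=1000$, the experiments of [1] show a decreasing curve for $d=15$ and a trade-off for $d=25$. The corresponding values of $dn^{-2/d}$ are $6.0$ and $14.4$, on either side of $t_*$. This agreement is only suggestive, since those dimensions are small and the experiments use Lloyd's algorithm.

### 4.2 Manifolds

We now fix a compact smooth $d$-manifold $\mathcal M$ without boundary in a Euclidean space. We fix a continuous density $\rho$ on it with $\max\rho\le B\min\rho$, and let $n\to\infty$.

Theorem 1 will exclude the values of $k/n$ that are not close to 1. The next proposition, proved in appendix A.3, handles those that are.

**Proposition 6**
*There is $\varepsilon_0>0$, depending only on $B$, with the following property. If $d\ge2$ and $k/n\to1-\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, then*
$$\liminf n^{2/d}\big(R(k)-R(n)\big)>0.$$

**Theorem 3 (Large samples)**
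*For every $B$ there is $d_0$ such that, for every $d\ge d_0$ and every $\mathcal M$ and $\rho$ as above, $k^*/n\to1$ as $n\to\infty$.*

**Proof**
After rescaling by $n^{1/d}$, the sample near $x$ converges to a Poisson process of intensity $\rho(x)$ on the tangent space. Small balls of radius $h$ centered on $\mathcal M$ have mass at least a constant times $h^d$. Dominated convergence therefore gives
$$n^{2/d}R(n)\to\Gamma(1+2/d)\,\omega_d^{-2/d}\int\rho^{1-2/d}. \tag{11}$$
In particular, $k^*\to\infty$.

Proposition 1 remains an asymptotic lower bound for Euclidean distances and means off $\mathcal M$. Indeed, an optimal set of $k$ points comes within $o(1)$ of every point of $\mathcal M$. Projecting its nearby points onto $\mathcal M$ and passing to geodesic distances then costs a factor $1+o(1)$.

Let $Y=-\ln\rho(x)$ with $x\sim p$. Jensen's inequality and Hoeffding's lemma give
$$\left(\int\rho^{d/(d+2)}\right)^{(d+2)/d}\ge e^{2\mathbb EY/d},\qquad \int\rho^{1-2/d}\le e^{2\mathbb EY/d+(\ln B)^2/(2d^2)}.$$
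From $R(k^*)\le R(n)$ we obtain
$$\liminf_{n\to\infty}\frac{k^*}n\ge\left(\frac{Q_d\,\omega_d^{2/d}}{\Gamma(1+2/d)}\right)^{d/2}e^{-(\ln B)^2/(4d)}.$$
By theorem 1, the right-hand side exceeds $1-\varepsilon_0$ for large $d$. Proposition 6 excludes every limit point of $k^*/n$ in $[1-\varepsilon_0,1)$. ∎

## Conclusion

On high-dimensional spheres, the best number of means for exact k-means jumps from about $n/2$ to about $n$ when $n^{2/d}$ crosses $d/t_*$. On a fixed manifold of large dimension, under the assumptions of theorem 3, it is eventually $(1-o(1))n$.

Several questions remain. We do not prove that $k^*=n$ exactly, and our statements do not cover Lloyd's algorithm or small dimensions. We also do not determine the limiting curve for $k\le n/2$. A first-moment calculation suggests that $k^*/n$ passes through $1/3,1/4,\dots$ as $t$ grows. A proof would need an analogue of proposition 5 for hypergraph matchings.

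## A Proofs

### A.1 Section 2

**Proof of lemma 2**
For a convex set $K$ with $0$ in its interior, let
$$J(K)=\min_y\int_Ke^{\langle y,g\rangle}d\mu(g)\le\mu(K).$$
The minimum is attained, and it equals 1 for the whole space. At a minimizer $y_0$, the probability measure $\nu\propto e^{\langle y_0,g\rangle}1_K\,\mu$ has mean zero.

Let $H=\{\langle g,u\rangle>s\}$, with $|u|=1$ and $\mu(H)=p\le p_0$. By induction, it suffices to prove that
$$\frac{J(K\setminus H)}{J(K)}=\min_y\mathbb E_\nu\big[e^{\langle y,g\rangle}1_{H^c}\big]\ge1-p-Cp^{3/2}.$$

We first bound $q=\nu(H)$, and may assume that $q>p$. By Prékopa's theorem, the law of $\langle g,u\rangle$ under $\nu$ has a log-concave density with respect to the standard Gaussian. By Caffarelli's contraction theorem [14], it is the law of $T(N)$, where $N$ is standard Gaussian and $T$ is nondecreasing and 1-Lipschitz.

Write $q=\mathbb P(N>a)$, so that $T(a)=s$ and $a<s$. Since $T(N)\ge s-(a-N)_+$ and $\mathbb ET(N)=0$,
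$$s\le\mathbb E(a-N)_+=a+\mathbb E(N-a)_+ .$$
Thus $a$ is large when $p_0$ is small, and $s-a\le q/a$. With $\varphi$ the Gaussian density, $q-p\le\varphi(a)q/a\le2q^2$. We conclude that $q\le p+8p^2$.

Now let $Y=\langle y,g\rangle$ have standard deviation $\tau>0$ under $\nu$. It is centered and log-concave, so $\mathbb EY^4\le C\tau^4$ and its density is at most $1/\tau$ [15]. In particular, $\nu(|Y|\ge\tau/4)\ge1/2$. For small $q$,
$$\begin{aligned}\mathbb E[e^Y1_{H^c}]&=1-q-\mathbb E[Y1_H]+\mathbb E[(e^Y-1-Y)1_{H^c}]\\&\ge1-q-C\tau q^{3/4}+c\min(\tau^2,\tau)\\&\ge1-q-C'q^{3/2}.\qquad∎\end{aligned}$$

**Proof of proposition 2**
We may assume that $d$ is large and that $\Lambda\le d$. Let the caps be $A_j$, with centers $u_j$ and sizes $y_j$. Put $\delta^2=yd^{-1.9}$ and $d'=d-d^{0.6}$.

Let $z$ be uniform, let $g$ be standard Gaussian in $z^\perp$, and set $x=(z+\delta g)/|z+\delta g|$. By rotation invariance, $x$ is uniform and independent of $|g|$. Given $z$, define the half-spaces
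$$H_j=\Big\{g:\langle z+\delta g,u_j\rangle\ge(1-y_j/2)\sqrt{1+\delta^2d'}\Big\},$$
and let $p_j(z)$ be their Gaussian measures. The event $|g|^2\ge d'$ has probability $1-o(1)$. On this event, $x\in A_j$ implies $g\in H_j$.

*The sum of the $p_j$.* If $g\in H_j$, then $|x-u_j|^2\le y_j+\delta^2(|g|^2-d')_+$. By (2) and independence,
$$\mathbb E\,p_j(z)\le\sigma(A_j)\,\mathbb E\exp\big(d^{-0.9}(|g|^2-d')_+\big)=(1+o(1))\,\sigma(A_j).$$

*The largest $p_j$.* Let $s=d^{0.01}$ and $h=|z-u_j|$. The projection of $u_j$ on $z^\perp$ has norm at most $h$. Hence $p_j(z)>\mathbb P(N>s)$ implies
$$1-\frac{h^2}2+\delta sh\ge1-\frac{y_j}2+\frac{\delta^2d}5 .$$
This first gives $h\le2\sqrt y$, and then
$$h^2\le y_j-\tfrac25\,yd^{-0.9}+4yd^{-0.94}\le y_j\big(1-\tfrac14d^{-0.9}\big).$$
By (2), the last event has probability at most $\sigma(A_j)e^{-d^{0.1}/12}$. Summing over $j$, we find that $\max_jp_j(z)\le\mathbb P(N>s)$ with probability $1-o(1)$.

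For such $z$, lemma 2 shows that $g$ avoids all the $H_j$ with probability at least $\exp\big(-(1+o(1))\sum_jp_j(z)\big)$. By Jensen's inequality, the uncovered measure is at least
$$e^{-(1+o(1))\Lambda}-o(1)\ge e^{-\Lambda}-o(1).$$
Every error term depends only on $d$. ∎

### A.2 Section 3

**Proof of proposition 4**
Assume that $\varepsilon<1$. Let $\eta=\varepsilon^2/200$, and take $V$ from lemma 3 with $\delta=\eta$.

Call a sample *exceptional* if two of its neighbors in $G$ are at squared distance greater than $(2+\varepsilon/2)r^2$. The directions from a sample to its neighbors are independent and uniform, hence asymptotically orthogonal. With probability tending to 1, there are therefore at most $\eta n$ exceptional samples.

Any set of more than $5\eta n$ samples then contains a non-exceptional sample together with three of its neighbors. Otherwise its non-exceptional samples would induce a graph of maximum degree at most 2. A third of them would span no edge, against lemma 3.

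Call a non-exceptional sample together with $m-1$ of its neighbors a *star*. By (1), the scatter of a star per point is at most
$$\frac{r^2}{m^2}\left[(m-1)(1+o(1))+\binom{m-1}2\Big(2+\frac\varepsilon2\Big)\right]\le\Big[\big(1-\tfrac1m\big)^2+\tfrac\varepsilon2\Big]r^2 .$$

Suppose that the conclusion fails, and let $N\ge\varepsilon n$ be the number of samples in the offending clusters. Remove disjoint stars from these samples until the number $L$ of those left satisfies $5\eta n-m<L\le5\eta n$.

Replace the $N/m$ offending means by the centroids of the stars and a maximal $4r$-separated subset of the sphere. That subset has at most $1/v(4r^2)=o(n)$ points, so the number of means does not increase. Each leftover sample costs at most $16r^2$.

The total cost falls by at least $(\varepsilon N/2-80\eta n)r^2>0$, which contradicts optimality. ∎

**Proof of proposition 5**
If $\alpha=1$, all but $o(n)$ samples are singletons and the claim is immediate. Assume that $\alpha<1$. Label each edge $e$ of $G$ with the level $\lambda_e$ of its squared length.

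*Step 1: local structure.* In the *Poisson tree*, the labels of the edges from each vertex to its children form an independent Poisson process of intensity $e^\lambda d\lambda$ on $(-\infty,\ln V]$.

Condition on the positions of boundedly many samples at mutual distances at least $r/2$, and ignore the edges among them. We claim that their neighborhoods in $G$, to any fixed depth, converge in law to disjoint independent Poisson trees, uniformly in the positions.

To see this, explore the neighborhoods breadth first. The undiscovered samples are independent and uniform outside the caps already examined. The next cap has measure $V/n$. By (5), only $o(1/n)$ of it meets the caps of other discovered vertices. By (3), only $o(1/n)$ of it lies within $r/2$ of its center.

With probability $1-o(1)$, each step therefore preserves the separation and creates no cycle or connection between the trees. By (3), the new labels converge to the required Poisson process. The number of steps is bounded in probability, which proves the claim.

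Neighborhood sizes are thus bounded in probability. Together with lemma 4, this shows that the expected number of vertices within a fixed graph distance of $Z$ is $o(n)$.

*Step 2: optimal matchings are local.* Fix $\theta<\ln V$. For a subgraph $H$ of $G$, let $M(H)$ be the maximum of $\sum_e(\theta-\lambda_e)$ over the matchings of $H$. Call the maximizers *$\theta$-optimal*. The quantity $g(i,H)=M(H)-M(H-i)$ satisfies
$$g(i,H)=\max\Big\{0,\ \max_{j\sim i}\big(\theta-\lambda_{ij}-g(j,H-i)\big)\Big\}. \tag{12}$$
In a $\theta$-optimal matching, the fate of $i$ (unmatched, or matched to $j$) attains this maximum.

On a rooted tree, set $g_0=0$. Define $g_{L+1}$ at a vertex by (12), from the values of $g_L$ at its children. The recursion reverses order, so the even iterates increase, the odd iterates decrease, and the former stay below the latter.

Let $G'=G-Z$. If the neighborhood of $i$ to depth $L+3$ is a tree that avoids $Z$, induction shows that $g(j,G'-i)$ lies between $g_L(j)$ and $g_{L+1}(j)$ for every neighbor $j$ of $i$.

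On the Poisson tree, put $z=e^\theta$ and $h_L=\mathbb Ee^{-g_L}$. Then
$$\mathbb P(g_{L+1}\le s)=\exp(-zh_Le^{-s})\quad(s\ge0),\qquad h_{L+1}=\frac{1-e^{-zh_L}}{zh_L}.$$
The even and odd limits $h',h''$ of $h_L$ are positive, and they satisfy
$$1-e^{-zh'}=zh'h''=1-e^{-zh''}.$$
Hence $h'=h''$, and $g_L$ converges almost surely. The limiting options in (12) are almost surely distinct, because the labels have densities and are independent of the subtrees.

Predict the fate of each vertex of $G$ by using $g_L$ in (12). We have shown that, for any $\theta$-optimal matching of $G'$,
$$\text{the expected fraction of wrong predictions is at most }\epsilon_L+o(1), \tag{13}$$
where $\epsilon_L\to0$ as $L\to\infty$. Since $g_L$ is $L$-Lipschitz in $\theta$, (13) also holds for matchings that are optimal for a random parameter converging to $\theta$ in probability.

In particular, the fraction of unmatched vertices converges in probability to $e^{-a}$, where $a=zh'$ solves $a^2/(1-e^{-a})=e^\theta$. As a function of $\theta\in\mathbb R$, this value decreases continuously and strictly from 1 to 0. Let $\theta_\alpha$ be the point at which it equals $2\alpha-1$, and take $V>e^{\theta_\alpha}$.

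*Step 3: the k-means matching.* The clusters of size 2 form a matching of $X_n\setminus Z$. It has the least total squared length among matchings of its cardinality.

This least cost is convex in the cardinality $j$. Indeed, exchanging edges along an alternating path turns matchings of sizes $j-1$ and $j+1$ into two matchings of size $j$ with the same total cost. On the good event, the k-means matching is therefore $\hat\theta$-optimal in $G'$ for some random $\hat\theta$.

By lemma 4, its unmatched fraction tends to $2\alpha-1$. The size of a $\theta$-optimal matching is nondecreasing in $\theta$, so step 2 gives $\hat\theta\to\theta_\alpha$ in probability. Thus (13) applies to k-means, with predictions made at $\theta_\alpha$.

*Step 4: counting.* Select the vertices that are predicted to be unmatched, and the edges whose ends are predicted to be matched to each other. The selected objects are pairwise disjoint. Give them caps as in the statement. By (13), using them in place of the true clusters changes the expected uncovered measure by at most $C\epsilon_L+o(1)$.

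Let $N$ be the number of selected objects whose caps contain the test point $x$. The cap of a given vertex contains $x$ with probability $a_1/n$. A given pair is an edge whose cap contains $x$ with probability $Va_2/n^2$. Given $x$, these events are independent for disjoint objects.

Condition on these events for $j$ disjoint objects. By (3), with probability $1-o(1)$, their vertices are at distance between $0.9r$ and $3r$ from $x$, and their edges have length at least $r/2$. The conditional law is invariant under independent rotations of the objects about $x$. So vertices of different objects are also at least $r/2$ apart, with probability $1-o(1)$.

By step 1, the selections of the $j$ objects are asymptotically independent. Summing over the objects gives
$$\mathbb E\big[N(N-1)\cdots(N-j+1)\big]\to(q_1a_1+q_2a_2)^j,$$
where $q_1n$ and $q_2n$ are the asymptotic expected numbers of selected vertices and edges.

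Hence $N$ is asymptotically Poisson, and $\mathbb P(N=0)\to e^{-q_1a_1-q_2a_2}$. Finally, (13) gives $(q_1,q_2)\to(2\alpha-1,1-\alpha)$ as $L\to\infty$. ∎

**Proof of lemma 5**
Let $0\le u\le6\ln d$. The cap of level $u$ around the test point has measure $\Lambda/n$, with $e^{u/2}\le\Lambda\le d^6$. Let $N$ count the isolated vertices of $G$ in this cap. Then $\mathbb EN=\Lambda q$, where $q=(1-V/n)^{n-1}\ge c$.

Two independent uniform points of the cap are within $r/2$ of each other with probability at most $e^{-cd}$. When they are farther apart, (5) shows that both are isolated with probability at most $q^2+Ce^{-cd}$. Chebyshev's inequality gives
$$\mathbb P(N=0)\le C/\Lambda+Ce^{-cd}.$$

On the good event, an isolated vertex outside $Z$ is a mean. By lemma 4, the cap meets $Z$ with probability at most $d^6e^{-cd}$. Therefore
$$\mathbb P(\xi_k>u)\le Ce^{-u/2}\qquad(0\le u\le6\ln d).$$

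On the good event we also have $\operatorname{dist}(x,\hat S_k)\le\operatorname{dist}(x,X_n)+r$. The complement has probability at most $e^{-cn}$, and $|\xi_k|\le2d/r^2$ always holds. Hence $\mathbb E\xi_k^2\le Cd^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\xi_k1_{\xi_k>6\ln d}\big]\le Cd^{-1/2}.\qquad∎$$

### A.3 Section 4.2

**Proof of proposition 6**
In this proof, constants depend only on $B$. Call a tight pair *isolated* if it meets no other tight set.

*Step 1: counting tight sets.* Consider a unit Poisson process in $\mathbb R^d$, and let $\eta=\omega_d\ell^d\le1$. There are $\eta/2$ tight pairs per unit volume.

For $m\ge3$, separate the centroid of $m$ points from the other coordinates by an orthogonal change of variables. The expected number of $\ell$-tight $m$-sets per unit volume is then at most
$$\frac{m^{d/2}}{m!}\,\omega_{(m-1)d}\left(\frac{(m-1)\ell^2}2\right)^{(m-1)d/2}\le\frac1{m!}\left[C\sqrt d\,\eta\left(\frac{m^{1/(m-1)}}2\right)^{d/2}\right]^{m-1}\le\frac{(C'\eta)^{m-1}}{m!}.$$
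Here we used Stirling's formula and $m^{1/(m-1)}\le\sqrt3$.

Tight sets of size at least 3 thus have intensity $O(\eta^2)$, even when weighted by $m^2$. Non-isolated pairs also have intensity $O(\eta^2)$. Indeed, such a pair either lies in a larger tight set, or joins a point of a tight set to a further point within distance $\ell$.

On $\mathcal M$, parametrize $\ell$ by $\eta=n\omega_d\ell^d\int\rho^2$. The local value $n\omega_d\ell^d\rho(x)$ is within a factor $B$ of $\eta$.

The counts above depend only on neighborhoods of radius $O(\ell)$. Their means are given asymptotically by the local Poisson limit, and their variances are $o(n^2)$ by the Efron–Stein inequality. For fixed small $\eta$, with probability tending to 1, there are:

- $(\eta/2+o(1))n$ tight pairs;
- $O(\eta^2)n$ non-isolated pairs;
- $O(\eta^2)n$ samples in larger tight sets.

*Step 2: the clusters.* Let $\hat\ell$ be the least distance between two singletons. Let $\ell_\pm$ correspond to $\eta=2\varepsilon(1\pm K\varepsilon)$, and let $\ell_0$ correspond to $\eta=5\varepsilon$. We choose $K$ large, and then $\varepsilon_0\le1/(2K)$ small. With probability tending to 1, each of the following cases is impossible.

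- If $\hat\ell\le\ell_-$, lemma 1 gives $n-k\le(\varepsilon-K\varepsilon^2+O(\varepsilon^2))n$.
- If $\hat\ell>\ell_0$, each of the $(5\varepsilon/2-O(\varepsilon^2))n$ pairs isolated at scale $\ell_0$ contains a non-singleton. But there are at most $2(n-k)$ non-singletons.
- If $\ell_+<\hat\ell\le\ell_0$, lemma 1 shows that every pair of length at most $\ell_+$ that is isolated at scale $\ell_0$ is a cluster. Then $n-k\ge(\varepsilon+K\varepsilon^2-O(\varepsilon^2))n$.

So $\ell_-<\hat\ell\le\ell_+$. From now on, "tight" and "isolated" refer to $\ell_+$. Every cluster of size at least 2 is tight, and every isolated pair of length at most $\ell_-$ is a cluster.

*Step 3: balls without a mean.* Pass to the Poisson limit around a test point, rescaled to unit intensity. Let $A$ be a ball of volume $\Lambda$ centered at that point. By step 2, $A$ contains no mean if no tight set has its centroid in $A$ and one of two disjoint events occurs:

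(a) $A$ contains no sample.

(b) $A$ contains exactly one sample, which belongs to an isolated pair of length at most $\ell_-$.

These events are local and their boundaries have probability zero, so their probabilities converge to the Poisson values.

Put $A_h=(A+h/2)\cup(A-h/2)$. A pair with difference $h$ has an end in $A$ exactly when its midpoint lies in $A_h$. If that midpoint is outside $A$, only one end is in $A$, by convexity. Define
$$P_-=\tfrac12\int_{|h|\le\ell_+}\operatorname{vol}(A\setminus A_h)\,dh,\qquad P_+=\tfrac12\int_{|h|\le\ell_-}\operatorname{vol}(A_h\setminus A)\,dh .$$

Conditioning a Poisson process to avoid $A$ simply restricts it to the complement of $A$. By the union bound and step 1, case (a) contributes at least
$$e^{-\Lambda}\big(1-P_--C\varepsilon^2\Lambda\big).$$
By Mecke's formula, case (b) contributes at least
$$e^{-\Lambda}\big(P_+-C\varepsilon^2\Lambda-C\varepsilon^2\Lambda^2\big).$$
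The first error term accounts for the pair not being isolated. The second accounts for a disjoint tight set with its centroid in $A$.

Let $\varrho$ be the radius of $A$. The difference $\operatorname{vol}(A_h)-\operatorname{vol}(A)$ is the volume of a central slab of $A$ of width $|h|$, so it is at least $\Lambda\min(1,|h|/(2\varrho))$. Hence
$$P_+-P_-\ge c\,\varepsilon\Lambda\min\big(1,(\varepsilon/\Lambda)^{1/d}\big)-C\varepsilon^2\Lambda .$$

For $k=n$, the limiting probability that $A$ contains no mean is $e^{-\Lambda}$. For our $k$, the lower limit exceeds this by at least
$$\Lambda e^{-\Lambda}\Big[c\,\varepsilon\min\big(1,(\varepsilon/\Lambda)^{1/d}\big)-C\varepsilon^2(1+\Lambda)\Big].$$

The mean squared distance is the integral of this probability against $d(\varrho^2)$, which is proportional to $\Lambda^{2/d-1}d\Lambda$. For $d\ge2$, the displayed excess integrates against $\Lambda^{2/d-1}d\Lambda$ to at least $c'\varepsilon^{3/2}-C'\varepsilon^2$. This is positive when $\varepsilon_0$ is small. Fatou's lemma, applied over the radius and the test point, and (11) complete the proof. ∎

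## Notation

- $R(k)$, $\Delta(k)$, $k^*$: expected test error, its normalized version and its minimizer (definition 1)
- $Q_d$, $\omega_d$: quantization constant and volume of the unit ball (section 1.2)
- $\sigma$, $v(y)$: uniform measure on $\mathbb S^d$ and measure of a cap of size $y$
- $r$: nearest-neighbor scale, defined by $nv(r^2)=1$
- $\xi_S$, $\xi_k$: levels of a test point (definition 3)
- $b(c)$, $w(c)$, $W(S)$: depth and weights (definition 4)
- $G$, $Z$: neighborhood graph and set of samples in clusters of size at least 3 (section 3)
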